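# A short proof that FADE is strongly consistent and asymptotically efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that several agents take noisy linear measurements of one unknown vector and talk over links that come and go at random. Simões and Xavier designed an estimator for this setting, called FADE. They showed that each agent's estimate converges almost surely to the unknown vector and is asymptotically unbiased and efficient.

We derive all of these guarantees from one inequality: at time $t$, each agent is within $c/t$ of the centralized estimate in root mean square. The inequality comes from writing the difference as an explicit sum and bounding that sum term by term. The proof needs neither martingales nor Perron–Frobenius theory, treats vector parameters directly, and allows any dependence between the links and the noise.

**Index Terms:** Distributed estimation, random networks, running consensus, asymptotic efficiency.

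## I. Introduction

A network of sensors that has no central node must estimate by talking locally. Each measurement then takes a while to spread, and one would like to know that this delay costs nothing in the long run. Simões and Xavier [1] proved that it costs nothing for their algorithm FADE (Fast and Asymptotically efficient Distributed Estimator). This paper gives a simpler proof.

**Centralized versus distributed processing.** A central node and a FADE agent add up the same innovations. The central node weights all agents equally, whereas the FADE agent uses the weights that the network has produced so far. For an old innovation, these weights are exponentially close to equal. A recent innovation may be badly weighted, but it enters with a step size of about $1/t$. So the two estimates differ by order $1/t$, which is negligible next to the statistical error of order $1/\sqrt t$.

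**Closest related work on distributed estimation.** The only earlier proof for FADE that we know is the one in [1]. It studies a recursion for the disagreement among agents with the Robbins–Siegmund supermartingale lemma. The same guarantees had been pursued for consensus+innovations estimators by stochastic approximation [2].

The work nearest to ours in method is the *running consensus* of Braca, Marano, and Matta [3], [4]. For a different recursion, with scalar measurements distributed identically across agents, they show that each agent's variance is asymptotically the centralized one. We borrow their idea of writing an agent's state as the centralized state plus a sum of matrix products [4, Proposition 1]. Bianchi, Fort, and Hachem [5, Theorems 4 and 5] show, for distributed stochastic approximation, that disagreement is of the order of the step size and does not affect the asymptotic variance.

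Our other ingredients are also known. Contracting a moment one random matrix at a time is standard for gossip algorithms [6]. The quadratic-form argument in Appendix A appears, for instance, in [7, Lemma 11]. Separating a random matrix product from its input by Hölder's inequality is familiar from adaptive filtering [8].

**Contributions.** We arrange these ingredients into a short, complete proof of Theorems 1 and 2 of [1]. The simplification comes from fixing one agent and reading the weight matrices backward in time. They then act on a single deterministic vector rather than on the data, so the network and the noise can be bounded separately. The only limit theorem of probability that we use is the strong law of large numbers, for the centralized estimator.

**Paper organization.** Section II recalls the model and the algorithm. Section III derives the key inequality, and Section IV states the two theorems that follow from it. Section V compares the proof with earlier ones, and Section VI concludes. The appendices prove the one lemma and the two theorems.

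## II. Problem statement

There are $N$ agents and an unknown vector $\theta\in\mathbf R^d$. The four assumptions below are those of [1].

**The measurement model.** At time $t=1,2,\ldots$, agent $n$ observes $y_n(t)=H_n\theta+v_n(t)$, where $H_n\in\mathbf R^{d_n\times d}$.

**Assumption 1 (Gaussian noise).** The vectors $v_n(t)\sim\mathcal N(0,I_{d_n})$ are independent over $n$ and $t$.

**Assumption 2 (Global observability).** Stacking $H_1,\ldots,H_N$ gives a matrix of rank $d$. Equivalently, $F=\sum_n H_n^TH_n$ is positive definite.

**The communication model.** The undirected links available at time $t$ form an edge-set $\mathcal E(t)$ on $\{1,\ldots,N\}$. Agents average over these links with a weight matrix $W(t)$.

**Assumption 3 (Average connectivity).** The edge-sets are i.i.d., with possible values $\mathcal E_1,\ldots,\mathcal E_K$ of probabilities $\pi_1,\ldots,\pi_K>0$. The edges in $\mathcal E_1\cup\cdots\cup\mathcal E_K$ connect all the agents.

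**Assumption 4 (Weight matrices).** We have $W(t)=W_k$ when $\mathcal E(t)=\mathcal E_k$. Each $W_k$ is symmetric and nonnegative, has a positive diagonal, and fixes the all-ones vector $\mathbf 1$. For $i\ne j$, the entry $(W_k)_{ij}$ is positive exactly when $\{i,j\}\in\mathcal E_k$.

**The two estimators.** Let $C_m=NF^{-1}H_m^T$. A bar denotes a time average, as in $\bar y_m(t)=\frac1t\sum_{s=1}^t y_m(s)$, with $\bar y_m(0)=0$. FADE starts at $\hat\theta_n(0)=0$ and iterates

$$
\hat\theta_n(t)=\sum_{m=1}^N W_{nm}(t)\Big(\hat\theta_m(t-1)+\frac1t\,C_m\big(y_m(t)-\bar y_m(t-1)\big)\Big).\tag{1}
$$

The centralized maximum-likelihood estimator is

$$
\hat\theta_{\rm ML}(t)=\frac1N\sum_{m=1}^N C_m\bar y_m(t)=\theta+F^{-1}\sum_{m=1}^N H_m^T\bar v_m(t).\tag{2}
$$

The vectors $\bar v_m(t)$ are centered and uncorrelated, with covariances $I_{d_m}/t$. Hence $\hat\theta_{\rm ML}(t)$ is unbiased and has covariance $F^{-1}/t$. Its mean-square error (MSE) is $\sigma^2/t$, where $\sigma=\sqrt{\operatorname{tr}F^{-1}}>0$.

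**The problem addressed in this paper.** We want to bound the *gap*

$$
g_n(t)=\hat\theta_n(t)-\hat\theta_{\rm ML}(t).
$$

We write $|\cdot|$ for the Euclidean norm (the Frobenius norm, for matrices) and $\|X\|_p=(\mathbf E|X|^p)^{1/p}$. Thus $\mathrm{MSE}(X)=\|X-\theta\|_2^2$.

## III. Deriving the key inequality

### A. The weight matrices

We need one fact about the network: repeated averaging shrinks a zero-sum vector geometrically. Let $B=\{x\in\mathbf R^N:\mathbf 1^Tx=0,\ |x|\le1\}$.

**Lemma 1.** *Under Assumptions 3 and 4, there is $q\in[0,1)$ such that, for all $a\in B$ and $1\le s\le t$,*

$$
\|W(s)W(s+1)\cdots W(t)\,a\|_4\le q^{\,t-s+1}.
$$

*Proof.* See Appendix A.

### B. The gap between an agent and the central node

**Step 1. The gap is an explicit sum.** Let $\Theta(t)$ and $U(t)$ be the $d\times N$ matrices whose $m$th columns are $\hat\theta_m(t)$ and $C_m(y_m(t)-\bar y_m(t-1))$, respectively. Since $W(t)$ is symmetric, (1) reads $\Theta(t)=\big(\Theta(t-1)+U(t)/t\big)W(t)$. With $e_n$ the $n$th standard basis vector, we get

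$$
\hat\theta_n(t)=\sum_{s=1}^t\frac{U(s)}s\,W(s)\cdots W(t)\,e_n,
\qquad
\hat\theta_{\rm ML}(t)=\sum_{s=1}^t\frac{U(s)}s\,\frac{\mathbf 1}N .
$$

The first formula unrolls the recursion. The second telescopes, because $(y_m(s)-\bar y_m(s-1))/s=\bar y_m(s)-\bar y_m(s-1)$. Every weight matrix fixes $\mathbf 1$, so subtracting gives

$$
g_n(t)=\sum_{s=1}^t\frac{U(s)}s\,W(s)\cdots W(t)\,a,
\qquad a=e_n-\frac{\mathbf 1}{N}\in B.\tag{3}
$$

**Step 2. The innovations are bounded.** Each $y_m(s)$ has the same gaussian law as $y_m(1)$. By the triangle inequality, an average of such vectors has no larger norm than they do, so for all $s\ge1$,

$$
\|U(s)\|_4\le\sum_{m=1}^N\big(\|C_my_m(s)\|_4+\|C_m\bar y_m(s-1)\|_4\big)\le 2\sum_{m=1}^N\|C_my_m(1)\|_4=:b<\infty .
$$

**Step 3. The sum is of order $1/t$.** The Cauchy–Schwarz inequality gives $\|AX\|_2\le\|A\|_4\|X\|_4$ for any random matrix $A$ and random vector $X$, however dependent. Apply this to each term of (3), using Step 2 and Lemma 1. Since $(s-1)(t-s)\ge0$, we also have $1/s\le(t-s+1)/t$. Therefore

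$$
\|g_n(t)\|_2\le b\sum_{s=1}^t\frac{q^{\,t-s+1}}s\le\frac bt\sum_{j=1}^\infty jq^j=\frac ct,
\qquad c=\frac{bq}{(1-q)^2}.\tag{4}
$$

This is the key inequality.

## IV. Theoretical analysis of FADE

Both theorems of [1] follow from (4). The first holds because $(c/t)^2$ is summable.

**Theorem 1 (Strong consistency).** *Under Assumptions 1–4, $\hat\theta_n(t)\to\theta$ almost surely for every agent $n$.*

*Proof.* See Appendix B.

The second holds because $c/t$ is small compared with $\sigma/\sqrt t$. We state it with the finite-time bounds that the proof provides.

**Theorem 2 (Asymptotic unbiasedness and efficiency).** *Under Assumptions 1–4, for every agent $n$ and every $t\ge1$,*

$$
\big|\mathbf E\,\hat\theta_n(t)-\theta\big|\le\frac ct,
\qquad
\left|\sqrt{\frac{\mathrm{MSE}(\hat\theta_n(t))}{\mathrm{MSE}(\hat\theta_{\rm ML}(t))}}-1\right|\le\frac c{\sigma\sqrt t}.
$$

*In particular, as $t\to\infty$, the mean of $\hat\theta_n(t)$ tends to $\theta$ and the ratio of the two MSEs tends to $1$.*

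*Proof.* See Appendix C.

## V. Comparison with earlier proofs

**The original proof.** The table lists the stages of the proof in [1] and what replaces each of them.

| Task | In [1] | Here |
|---|---|---|
| Contraction of the network | Quoted from Perron–Frobenius theory | Proved from one identity |
| Link with the central node | Orthogonal decomposition, with a recursion for each component | The sum (3) |
| Main estimate | Conditional inequality along a filtration, with a tuned parameter | Term-by-term bound (4) |
| Almost sure convergence | Robbins–Siegmund lemma | $\sum t^{-2}<\infty$ |
| Unbiasedness | Robbins–Siegmund lemma again | Immediate from (4) |
| Efficiency | Three limits, a rescaled recursion, and a second parameter | Triangle inequality |
| Vector parameters | Left to the reader | Included |

**Dependence between links and noise.** One could also shorten [1] by keeping a forward recursion for the disagreement, in the manner of [5]. Such a recursion applies $W(t)$ to a vector that depends on the data, and its contraction step uses the independence of the two. Both [4] and [5] assume independence of this kind, as well as the contraction itself. The proof in [1] also uses such independence, although its four assumptions do not state it.

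The assumptions do not imply it either. Take two agents with scalar measurements, and link them at time $t\ge2$ exactly when $v_1(t-1)>0$. At time $1$, use an independent fair coin. The edge-sets are i.i.d. and connected on average, yet past noise determines $W(t)$. Our proof covers this case, because the noise does not appear in Lemma 1.

**Pairwise independent noise.** The independence in Assumption 1 is spelled out pairwise in [1], and this weaker reading suffices. We use it only for the covariance of (2) and for the strong law, which holds for pairwise independent, identically distributed, integrable random variables [9].

## VI. Conclusions

The gap between a FADE agent and the central node is a sum of innovations with geometrically fading weights, so its root mean square is at most $c/t$. This one bound gives strong consistency, asymptotic unbiasedness, and asymptotic efficiency, in every dimension and under the four assumptions of [1] alone.

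## Appendix A. Proof of Lemma 1

The matrix $W_k^2$ is symmetric and its rows sum to one, so

$$
|x|^2-|W_kx|^2=x^T(I-W_k^2)x=\sum_{i<j}(W_k^2)_{ij}(x_i-x_j)^2 .
$$

All the coefficients are nonnegative, and $(W_k^2)_{ij}\ge(W_k)_{ii}(W_k)_{ij}>0$ when $\{i,j\}\in\mathcal E_k$. A nonzero $x\in B$ is not constant, so by connectivity $x_i\ne x_j$ on some edge of some $\mathcal E_k$. Hence $|W_kx|\le|x|\le1$ for every $k$, and the first inequality is strict for at least one $k$. Since $B$ is compact and every $\pi_k$ is positive,

$$
q:=\max_{x\in B}\Big(\sum_{k=1}^K\pi_k|W_kx|^4\Big)^{1/4}<1 .
$$

By scaling, $\mathbf E|W(s)x|^4\le q^4|x|^4$ for every fixed zero-sum vector $x$.

Now let $X=W(s+1)\cdots W(t)\,a$, with $X=a$ if $s=t$. This vector is independent of $W(s)$, and it has zero sum because $\mathbf 1^TW_k=\mathbf 1^T$. Averaging the last inequality over the finitely many values of $X$ gives $\|W(s)X\|_4\le q\|X\|_4$. The lemma follows by induction downward from $s=t$. ∎

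## Appendix B. Proof of Theorem 1

By (4), $\mathbf E\sum_t|g_n(t)|^2\le c^2\sum_t t^{-2}<\infty$. So the series $\sum_t|g_n(t)|^2$ is finite almost surely, and $g_n(t)\to0$ almost surely. By the strong law of large numbers, each $\bar v_m(t)\to0$ almost surely, so (2) gives $\hat\theta_{\rm ML}(t)\to\theta$. Hence $\hat\theta_n(t)=\hat\theta_{\rm ML}(t)+g_n(t)\to\theta$ almost surely. ∎

## Appendix C. Proof of Theorem 2

Since $\hat\theta_{\rm ML}(t)$ is unbiased, (4) gives $|\mathbf E\,\hat\theta_n(t)-\theta|=|\mathbf E\,g_n(t)|\le\|g_n(t)\|_2\le c/t$. By the triangle inequality and (4),

$$
\Big|\,\|\hat\theta_n(t)-\theta\|_2-\|\hat\theta_{\rm ML}(t)-\theta\|_2\,\Big|\le\|g_n(t)\|_2\le\frac ct .
$$

Dividing by $\|\hat\theta_{\rm ML}(t)-\theta\|_2=\sigma/\sqrt t$ gives the second bound. ∎
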